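# Collective Obligation in Finite-Choice Stit Theory: Decidable for Four Agents, Not Axiomatizable for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramírez Abarca's intentional epistemic act-utilitarian stit theory (*IEAUST*) assigns blame and praise by comparing what an agent did with what it objectively and subjectively ought to have done. This paper extends both oughts to coalitions, while the operators for agency, knowledge, and intention stay individual. All results concern finite-choice models with a single value function. I first show that one qualitative replacement principle accounts for everything that the value function contributes to the logic. I then determine for which numbers of agents the logic can be axiomatized. With at most four agents it is decidable and has the finite model property. The same holds for any number of agents if the coalitions mentioned form a series-parallel family, such as a hierarchy. With five or more agents the validities are not recursively enumerable, even without knowledge, intention, and subjective oughts. The fragment whose only modalities are historical necessity and objective oughts has a finite complete axiomatization for every number of agents.

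## 1 Introduction

Responsibility is seldom a matter of one person alone. People work in teams, teams overlap, and an inquiry into a disaster must ask what each team ought to have done.

For instance, suppose that you chair an inquiry into a flooded tunnel. Ann could start one pump, Carl could start another, and Bea had to connect the drain to one of the two. They acted simultaneously, and the tunnel would stay dry just in case the connected pump was running. Ann and Bea together could guarantee this, so by dominance reasoning they ought to have used the first pump. By the same reasoning, Bea and Carl ought to have used the second. Everyone valued the same thing, and yet Bea was bound to belong to a team that failed its duty. Before you blame anyone, you will want to know how the obligations of different teams constrain each other.

A natural setting for this question is *IEAUST* [11], in which the blame or praise that an agent deserves depends on its objective and subjective oughts. That logic deals only with individuals, and [11] lists group notions and decidability among its open directions. Group agency operators are known to be costly, since they make stit logic undecidable from three agents on [7]. I therefore add only group *obligations*, defined by Horty's dominance criterion [8], and call the result *collective IEAUST*.

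The goal of this paper is to settle when collective *IEAUST*, interpreted on finite-choice models, admits a complete and effective proof system. It does so exactly when there are at most four agents. The reason is that a system of collective obligations behaves like an asynchronous automaton, in which each coalition makes a transition by exchanging its joint action for a better one. The paper is organized as follows.

- Section 2 describes the standpoints from which an action can be judged.
- Section 3 introduces the logic, characterizes its models without utilities, and determines which obligations can conflict.
- Section 4 states the results on axiomatization and decidability. The longer proofs are in Appendix A.

## 2 Standpoints of Obligation

Fix a set $Ags$ of $n\geq 1$ agents. A *coalition* is a non-empty subset of $Ags$. To judge an action, one has to decide (a) whose action it is and (b) what information the judgment may use. For (b) there are two choices [11, 12].

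1. An ***objective*** judgment compares actions at the actual moment.
2. A ***subjective*** judgment compares them across all the moments that the coalition cannot rule out. I take its members to pool their information.

A *standpoint* $P$ is a coalition $G_P$ with one of these two modes, written $(G,\mathcal O)$ or $(G,\mathcal S)$. Standpoints are partially ordered by control and information:
$$P\leq Q \quad\text{iff}\quad G_P\subseteq G_Q, \text{ and } P \text{ is subjective or } Q \text{ is objective}.$$

The guiding idea is that an improvement from one standpoint does no harm from a greater one. If part of a team switches to an action that dominates its current one, then an optimal team action stays optimal. I call this the *replacement principle*.

## 3 A Logic of Collective Obligation

### 3.1 Syntax & Semantics

**Definition 3.1 (Syntax).** The language $\mathcal L_{\mathsf C}$ is given by
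$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid[\alpha]\phi\mid K_\alpha\phi\mid I_\alpha\phi\mid\odot_P\phi,$$
where $p$ is one of countably many atoms, $\alpha$ is an agent, and $P$ is a standpoint.

The modalities express historical necessity, agency, knowledge, intention, and obligation. I write $\odot_G$ for $\odot_{(G,\mathcal O)}$ and $\odot^{\mathcal S}_G$ for $\odot_{(G,\mathcal S)}$. The *causal-active responsibility* of [11] is $\mathrm{Resp}_\alpha\phi:=[\alpha]\phi\wedge\Diamond[\alpha]\neg\phi$.

**Definition 3.2 (Frames).** A *frame* consists of a non-empty set $W$ of *indices*, a partition of $W$ into *moments*, and the following data for each agent $\alpha$.

- An equivalence relation $R_\alpha$ whose classes, the *actions* of $\alpha$, partition each moment into finitely many cells. It is required that (IA) any selection of one action per agent at a moment has non-empty intersection.
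- An equivalence relation $\sim_\alpha$ with (OAC) $R_\alpha\subseteq{\sim_\alpha}$. Write $m\sim_\alpha m'$ if some $\sim_\alpha$-class meets both moments. It is required that (Unif-H) in this case every $\sim_\alpha$-class that meets $m$ also meets $m'$.
- A topology on each *ex ante information set* $\bigcup\{m': m\sim_\alpha m'\}$, in which any two non-empty open sets meet.

Write $m\sim_G m'$ if $m\sim_\alpha m'$ for all $\alpha\in G$. A *$G$-state* at $m$ is the intersection of $m$ with one action at $m$ of each agent outside $G$. Put
$$R_{(G,\mathcal O)}=\bigcap_{\alpha\in G}R_\alpha,\qquad R_{(G,\mathcal S)}=\bigcap_{\alpha\in G}\sim_\alpha .$$
The classes of $R_P$ are the *$P$-options*. An option is *available* at the moments it meets, and it *faces* the $G_P$-states at those moments. An objective option is available at just one moment. By (IA), (OAC), and (Unif-H), a subjective option available at $m$ is available exactly at the moments $m'\sim_{G_P}m$, and every option meets every state that it faces.

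**Definition 3.3 (Utilitarian models).** A *utilitarian model* is a frame with a valuation and a function $\mathbf{Value}:W\to\mathbb R$. For $P$-options $X,Y$ available at the same moments, put $X\preceq Y$ iff, for every state $S$ that they face,
$$\mathbf{Value}(x)\leq\mathbf{Value}(y)\quad\text{for all }x\in X\cap S,\ y\in Y\cap S .$$
The option $X$ is *optimal* if $X\preceq Y$ always implies $Y\preceq X$. The union of the optimal $P$-options is denoted by $O_P$.

**Definition 3.4 (Evaluation rules).** Atoms and connectives are evaluated as usual. At an index $w$ of a moment $m$:

- $\Box\phi$, $[\alpha]\phi$, and $K_\alpha\phi$ hold iff $\phi$ holds throughout $m$, the $R_\alpha$-class of $w$, and the $\sim_\alpha$-class of $w$, respectively;
- $I_\alpha\phi$ holds iff $\phi$ holds throughout some non-empty open subset of $\alpha$'s ex ante information set at $m$;
- $\odot_P\phi$ holds iff $\phi$ holds throughout every optimal $P$-option available at $m$.

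*Valid* and *satisfiable* always refer to utilitarian models. For singleton coalitions these are the clauses of [11], where intentions are likewise understood as non-empty open sets.

Since the language has no temporal operators, suppressing the tree of moments changes nothing. The indices of a finite-choice *kiobt*-model of [11] form a utilitarian model. Conversely, given a utilitarian model, place its moments above a root, and place above each moment one leaf for each of its indices. At the root and at each leaf, give every agent a single action, which is also an epistemic class with the trivial topology. This is a finite-choice *kiobt*-model in which the original indices satisfy the same formulas.

### 3.2 Formalization of the Replacement Principle

**Definition 3.5 (Replacement models).** A *replacement model* is a frame with a valuation and, for each $P$, a set of $P$-options that are declared optimal, with union $O_P$. The only requirement is the following.

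> **(Rep)** For every non-optimal $P$-option $X$ there is an optimal $P$-option $Y$, available at the same moments, such that for all $Q\geq P$ and all states $S$ faced by $X$: if $X\cap S$ meets $O_Q$, then $Y\cap S\subseteq O_Q$.

Such a $Y$ is a *replacement* for $X$. Formulas are evaluated by Definition 3.4.

**Theorem 3.6 (Representation).**

*(a) Every utilitarian model satisfies (Rep).*

*(b) Every replacement model $\mathcal M$ is the image of a utilitarian model under a surjection that preserves the truth and falsity of all formulas. This utilitarian model has values in $\{0,\dots,6n+2\}$, and it is finite if $\mathcal M$ is.*

The proof is in Appendix A.1.

### 3.3 Conflicts between Standpoints

The schema (ConSO) of [11] says that an individual's objective and subjective oughts never conflict. Theorem 3.6 yields its exact generalization. Call a set of standpoints *laminar* if any two of them are comparable or have disjoint coalitions.

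**Proposition 3.7.** *For a set $\mathcal P$ of standpoints, the schema*
$$\bigwedge_{P\in\mathcal P}\odot_P\phi_P\ \to\ \Diamond\bigwedge_{P\in\mathcal P}\phi_P\tag{Lam}$$
*is valid iff $\mathcal P$ is laminar.*

*Proof.* Let $\mathcal P$ be laminar. Start at any index of a given moment, and treat the members of $\mathcal P$ in turn, greater ones first. If the current index is outside $O_P$, move within its $G_P$-state to a replacement for its $P$-option. Each $Q$ treated earlier is above $P$ or has a disjoint coalition, so the index stays in $O_Q$. The last index lies in every $O_P$.

Conversely, let $P,Q\in\mathcal P$ be incomparable and share an agent $\alpha$. Take one moment $\{w,w'\}$ where only $\alpha$ has two actions, and let ${\sim_\beta}=R_\beta$ for all $\beta$. Declare all options optimal, except $\{w'\}$ for $P$ and $\{w\}$ for $Q$. Incomparability gives (Rep). If $p$ holds only at $w$, then $\odot_Pp\wedge\odot_Q\neg p$ is true. Now apply Theorem 3.6(b). ∎

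Thus a member's subjective ought is always compatible with either ought of its team. Its objective ought, however, can contradict the team's subjective ought.

## 4 Axiomatization and Decidability

If only necessity and objective oughts can be expressed, then (Lam) is the only interaction between coalitions that has to be postulated. Let $\mathcal L_\odot$ be the fragment whose modalities are $\Box$ and the operators $\odot_G$.

**Definition 4.1 (Proof system).** The system $\Lambda_\odot$ has the following axioms:

- the propositional tautologies, $\mathbf{S5}$ for $\Box$, and $\mathbf K$ for each $\odot_G$;
- $\Box\phi\to\odot_G\phi$ and $\odot_G\phi\to\Box\odot_G\phi$;
- (Lam) for every laminar set of objective standpoints.

Its rules are *Modus Ponens* and Necessitation.

**Theorem 4.2.** *For every $n$, the system $\Lambda_\odot$ is sound and strongly complete for $\mathcal L_\odot$ with respect to finite-choice utilitarian models.*

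To attribute responsibility, one must also be able to say what agents did. The pattern in which coalitions overlap then becomes decisive.

**Definition 4.3.** A family of coalitions is *series-parallel* if it has at most one member, or if it splits into two non-empty series-parallel families such that either

- each member of the first is disjoint from each member of the second, or
- each member of the first meets each member of the second.

Every hierarchy, in which any two coalitions are nested or disjoint, is series-parallel. For $n\leq4$, so is every family of non-singleton coalitions. Indeed, two such coalitions can be disjoint only if they are complementary pairs.

**Theorem 4.4 (Decidability).** *Let $\phi\in\mathcal L_{\mathsf C}$ be such that the non-singleton coalitions occurring in it form a series-parallel family. If $\phi$ has a finite-choice utilitarian model, then it has a finite one whose size is bounded by a computable function of $\phi$ and $n$. Satisfiability of such formulas is decidable.*

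**Theorem 4.5 (Non-axiomatizability).** *For $n\geq5$, the formulas valid on finite-choice utilitarian models are not recursively enumerable. This already holds for formulas whose modalities are $\Box$, the operators $\mathrm{Resp}_\alpha$, and the objective oughts of six coalitions: a group of five agents seated in a ring, and its five pairs of neighbors.*

**Corollary 4.6.** *Over finite-choice utilitarian models, collective IEAUST has a sound and complete effective proof system iff $n\leq4$. In that case it is decidable and has the finite model property.*

The three theorems are proved in Appendices A.2–A.4.

## 5 Conclusion

On finite-choice models, the replacement principle captures the whole logical effect of deriving individual and collective oughts from one value function. It leaves the logic decidable for four agents and for hierarchies of any size. Among five agents with overlapping duties, it can enforce arbitrary computations.

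Group oughts based on dominance go back to Horty [8]. Kooi and Tamminga [9] studied conflicts between groups, and Duijf, Tamminga, and Van De Putte [3] showed that collective admissibility is not expressible in individualistic terms. Murakami [10] axiomatized individual oughts, and Ramírez Abarca and Broersen [12] added subjective ones, with completeness for models that have two value functions. Theorem 4.5 differs from the undecidability of group stit [7] in that it needs no group agency operator, and its threshold is five agents rather than three.

The methods owe much to concurrency theory. I use Zielonka's theorem [14, 2], and the induction on series-parallel families follows an idea of Gastin, Lerman, and Zeitoun [4]. Gimbert showed that a control problem for asynchronous automata is decidable for four processes [5] and undecidable for six [6]. His use of concurrent events to check coloring constraints inspired Appendix A.4, although his problem, which concerns termination against an environment, is a different one. Simulating a machine on rows of exponentially growing length is an idea from Robinson's work on hyperbolic tilings [13].

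Several questions remain open. I have not determined the complexity of the decidable cases, nor given a Hilbert-style system for their full language. Models with infinitely many choices also need a separate treatment, since optimal actions may then fail to exist.

## A Metalogic Results for Collective *IEAUST*

### A.1 Representation

*Proof of Theorem 3.6(a).* The relation $\preceq$ is transitive, because options meet all the states they face. Only finitely many options are available at a moment. So every non-optimal $P$-option $X$ has an optimal $Y$ with $X\preceq Y$. I show that $Y$ is a replacement for $X$.

Let $Q\geq P$, $x\in X\cap S\cap O_Q$, and $y\in Y\cap S$. Let $X'$ and $Y'$ be the $Q$-options of $x$ and $y$. Since $R_Q\subseteq R_P$, we have $X'\subseteq X$ and $Y'\subseteq Y$. The agents outside $G_P$ perform the same actions at $x$ and $y$. By (IA), a $G_P$-state therefore meets $X'$ iff it meets $Y'$.

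Each $G_P$-state lies within one $G_Q$-state. Hence, in each state faced by $X'$, every value taken on $X'$ is at most some value taken on $Y'$, and every value taken on $Y'$ is at least some value taken on $X'$.

Now suppose that $Y'\preceq Z$. The first comparison gives $X'\preceq Z$. As $X'$ is optimal, $Z\preceq X'$, and the second comparison gives $Z\preceq Y'$. So $Y'$ is optimal, and $y\in O_Q$. ∎

*Proof of Theorem 3.6(b).* Each action will be supplemented by a *tag*. A tag is either *idle*, or a pair consisting of a *declared* standpoint and a *bet* in $\{0,\dots,n\}$.

The new indices are the triples $(w,c,t)$, where $w\in W$, $c\in\{0,\dots,n\}$, and $t$ assigns a tag to each agent. A new moment is obtained by fixing $c$ and the moment of $w$. Two triples are

- $R_\alpha$-related iff $wR_\alpha w'$, $c=c'$, and $t_\alpha=t'_\alpha$;
- $\sim_\alpha$-related iff $w\sim_\alpha w'$ and $t_\alpha=t'_\alpha$.

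Pull back the valuation and the topologies along the projection to $W$. The frame conditions are inherited.

At $(w,c,t)$, let $U$ be the set of non-idle agents and $B\subseteq U$ the set of those who bet $c$. If $U\neq\emptyset$, the *test* $T$ is $(U,\mathcal O)$ when $B=U$ and $(U,\mathcal S)$ when $B=\emptyset$. In all other cases there is no test.

The *bonus* $b$ is $0$ unless there is a test $T$, $w\in O_T$, and every member of $U$ declares a standpoint $\geq T$. In that case $b=2$ if they all declare $T$ itself, and $b=1$ otherwise. Put
$$\mathbf{Value}(w,c,t)=3|U|+3|B|+b .$$

Fix $P$, with coalition $G$, and a new moment $(m,c)$. A $P$-option available there is given by a pair $(X,t)$, where $X$ is an old option available at $m$ and $t$ assigns tags to $G$.

*Claim 1. If $(X,t)$ is optimal, then so is $X$.*

No member is idle, since becoming non-idle gains at least $3-2$ in every state. If $P$ is objective, then all members bet $c$, for the same reason. It follows that every test occurring in $(X,t)$ is $\geq P$.

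Moreover, the test is $P$ in some state $S_0$ that the option faces. To obtain $S_0$, let all outsiders be idle. If $P$ is subjective, also choose one of the $n+1$ numbers on which no member bets.

Suppose that $X$ is not optimal, and let $Y$ be a replacement for it. If all members declare standpoints $\geq P$, then (Rep) gives $(X,t)\preceq(Y,t)$. In $S_0$ the bonus rises from $0$ to a positive number, so the dominance is strict. If instead some member declares a standpoint that is not $\geq P$, then the bonus is $0$ throughout $(X,t)$. Choosing $Y$, keeping the bets, and declaring $P$ is then never worse, and it is better in $S_0$. Both cases contradict optimality.

*Claim 2. If $X$ is optimal, and under $t$ all members declare $P$ and bet $c$, then $(X,t)$ is optimal.*

The bonus in $(X,t)$ is $2$ where the test is $P$, and $0$ elsewhere. Suppose that $(X,t)\preceq(X',t')$. In a state with number $c$ and idle outsiders, $(X,t)$ has value at least $6|G|$. So under $t'$ all members are non-idle and bet $c$. In a state with test $P$, the option $(X',t')$ must then earn bonus $2$. So all members declare $P$, and $X'$ is optimal. The two options thus have the same constant value in each state, and $(X',t')\preceq(X,t)$.

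By the two claims, the optimal options available at $(m,c)$ project onto exactly the optimal options available at $m$. Moments, actions, epistemic classes, and non-empty open sets also project onto their counterparts. Preservation of truth follows by induction on formulas. ∎

### A.2 Completeness

The following device is used here and in A.3. A *flag set* of $\alpha$ is a chain $\kappa_\alpha$, possibly empty, of standpoints whose coalitions contain $\alpha$. Given flag sets for its members, $P$ is *active* if $P\in\kappa_\alpha$ for all $\alpha\in G_P$. The active standpoints always form a laminar set.

To *raise* $P$ is to replace $\kappa_\alpha$ by $\{P\}\cup\{Q\in\kappa_\alpha:Q>P\}$ for each $\alpha\in G_P$. Afterwards, the active standpoints are $P$ and those previously active ones that lie above $P$ or whose coalitions are disjoint from $G_P$.

*Proof of Theorem 4.2.* The schema (Lam) is sound by Proposition 3.7, and the other axioms are immediate.

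Extend a consistent set to a maximal consistent set $w_0$, and let $C$ be its $\Box$-class in the canonical model. Put
$$C_G=\{w:\ \psi\in w\text{ whenever }\odot_G\psi\in w_0\}.$$
By the two axioms linking $\Box$ and $\odot_G$, we have $C_G\subseteq C$, and $C_G$ is the set of canonical $\odot_G$-successors of every member of $C$. By (Lam), the sets $C_G$ of a laminar family have a common element.

Build a model with one moment. The actions of $\alpha$ are its flag sets of objective standpoints. The indices are the pairs $(\kappa,w)$, where $\kappa$ is a profile of actions and $w\in C$ lies in $C_G$ for every active $(G,\mathcal O)$. Every profile occurs, so (IA) holds. Take ${\sim_\alpha}=R_\alpha$, trivial topologies, and the valuation given by $w$.

Declare all subjective options optimal, and declare an objective $P$-option optimal iff $P$ is active in it. Raising $P$ provides replacements, so (Rep) holds.

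The moment projects onto $C$, as empty flag sets show. The set $O_{(G,\mathcal O)}$ projects onto $C_G$, as one sees by flagging only $(G,\mathcal O)$. By induction, $(\kappa,w)$ satisfies exactly the $\mathcal L_\odot$-formulas in $w$. Now apply Theorem 3.6(b). ∎

### A.3 Decidability

Fix $\phi$ as in Theorem 4.4. Let $\Sigma$ consist of the standpoints in $\phi$ and all individual standpoints. From now on, flag sets are subsets of $\Sigma$.

#### Compressing automata

An *asynchronous automaton* has a finite set of local states for each agent and a finite alphabet. Each letter belongs to a coalition and acts as a function on the tuples of local states of that coalition. I write $xa$ for the result of applying the letter $a$ to the global state $x$. Two letters are *independent* if their coalitions are disjoint. When local states are colored, $\mathrm{col}(x)$ denotes the profile of colors of $x$.

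The *view* $\partial_\alpha(t)$ of a word $t$ is its shortest prefix, up to commutation of independent letters, that contains all the letters involving $\alpha$. I use Zielonka's theorem in the form provided by asynchronous mappings.

**Fact** [14, 2]. *Let $Z$ be a deterministic finite automaton, with initial state $z_0$, in which independent letters commute. One can compute an asynchronous automaton with an initial state such that, for every word $t$, the local state of $\alpha$ after $t$ determines $z_0\partial_\alpha(t)$.*

Let $\mathcal A$ be a colored asynchronous automaton with a global state $x$. A deterministic finite automaton whose states carry color profiles *imitates* $(\mathcal A,x)$ if the following hold.

- Its initial state has the colors of $x$.
- For each reachable state $z$, and each $a$ that is a letter or the empty word, some $x'$ reachable from $x$ satisfies $\mathrm{col}(x')=\mathrm{col}(z)$ and $\mathrm{col}(x'a)=\mathrm{col}(za)$.

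**Lemma A.1.** *Let $\mathcal A$ have alphabet $\Sigma$ and at most $k$ colors. Suppose that, for each $\alpha$, the letters $s=(\{\alpha\},\mathcal S)$ and $o=(\{\alpha\},\mathcal O)$ act so that $ss=s$, $oo=o$, and $oso=os$. Then each $(\mathcal A,x)$ is imitated by a colored asynchronous automaton whose size is bounded by a computable function of $k$ and $n$.*

*Proof.* Call an imitating automaton in which independent letters commute a *tracker*. In a tracker, a letter does not change the colors of agents outside its coalition. So $\alpha$ has the same color at $z_0t$ as at $z_0\partial_\alpha(t)$. By the Fact, it suffices to build a tracker of bounded size.

First consider any alphabet whose coalitions form a series-parallel family, and argue by induction on that family. For each color profile $\gamma$ reachable from $x$, choose a reachable state $x_\gamma$ with these colors.

- *At most one coalition.* Use the profiles $\gamma$ as states, with $\gamma a=\mathrm{col}(x_\gamma a)$.
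- *Two parts with disjoint members.* Take the product of trackers from $x$ for the two parts. Read the colors of the first part's agents in the first factor, and all other colors in the second. Witnesses $xt_1$ and $xt_2$ for the factors combine into the witness $xt_1t_2$.
- *Two parts whose members all meet.* For $j=1,2$ and each $\gamma$, take a tracker $Z_{j,\gamma}$ from $x_\gamma$ for part $j$, restricted to its reachable states. Form their disjoint union, starting in $Z_{1,\mathrm{col}(x)}$. A letter $a$ of part $j$ acts as before on each $Z_{j,\gamma}$. It sends any other $z$ to $z'a$, where $z'$ is the initial state of $Z_{j,\mathrm{col}(z)}$. The witness for $z'$ and $a$ also serves for $z$ and $a$. Independent letters belong to the same part, so they commute.

It remains to handle the individual letters. The three equations present the finite monoid $\mathbb U=\{1,s,o,so,os,sos\}$, which acts on each agent's local states. Give a local state $b$ the *extended color* $(\mathrm{col}(bu))_{u\in\mathbb U}$. For non-individual $P$ and $u\in\mathbb U^{G_P}$, introduce a compound letter $(P,u)$, which applies each $u_\alpha$ and then $P$. The induction gives a bounded tracker $\hat Z$ for compound letters and extended colors.

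Now take the states $(z,u)\in\hat Z\times\mathbb U^{Ags}$, starting with all $u_\alpha=1$. An individual letter of $\alpha$ multiplies $u_\alpha$ on the right. Any other letter $P$ applies $(P,u|_{G_P})$ to $z$ and resets $u_\alpha$ to $1$ for $\alpha\in G_P$. The color of $\alpha$ is the $u_\alpha$-entry of its extended color at $z$.

Independent letters commute. A witness for $(z,u)$ is obtained by applying all the $u_\alpha$ to a witness for $z$ and the relevant compound letter, or for $z$ and the empty word if no compound letter is applied. So this is a tracker. ∎

#### Proof of Theorem 4.4

Let $\mathcal M$ be a replacement model satisfying $\phi$. I construct a replacement model of $\phi$ of *bounded* size, meaning bounded by a computable function of $\phi$ and $n$. This suffices by Theorem 3.6, since the replacement models of a given finite size can be searched exhaustively.

**Step 1: types.** The *type* of an index $w$ consists of the subformulas of $\phi$ true at $w$ and the $P\in\Sigma$ with $w\in O_P$.

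The *$\alpha$-part* of a type consists of its formulas $[\alpha]\psi$ and $K_\alpha\psi$ and its standpoints with coalition $\{\alpha\}$. It is constant on each action of $\alpha$. Its *epistemic portion* retains only the formulas $K_\alpha\psi$ and the standpoint $(\{\alpha\},\mathcal S)$, and is constant on $\sim_\alpha$-classes.

Let $\sigma(m)$ be the set of types at $m$, and let $N_G(m)=\{\sigma(m'):m\sim_Gm'\}$ for each coalition $G$. Let $M_0$ contain one moment for each value of $(\sigma(m),(N_G(m))_G)$.

**Step 2: new moments.** I use a copying construction of the kind familiar from distributed knowledge (see [1]). Code the possible sets $N_G(m)$ by distinct elements of a finite cyclic group. A new moment $\mu$ consists of some $m_\mu\in M_0$, a spare bit, and a *key* for each agent. The key of $\alpha$ is a bit together with a group element $f_\alpha(G)$ for each $G\ni\alpha$. For every $G$, the sum $\sum_{\alpha\in G}f_\alpha(G)$ must code $N_G(m_\mu)$.

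Write $\sigma(\mu)=\sigma(m_\mu)$ and $N_G(\mu)=N_G(m_\mu)$. Let $A(\mu,\nu)$ be the set of agents with the same key in $\mu$ and $\nu$. Then:

- **(M1)** If $G\subseteq A(\mu,\nu)$, then $\sigma(\nu)\in N_G(\nu)=N_G(\mu)$.
- **(M2)** If $\sigma\in N_G(\mu)$, then some $\nu\neq\mu$ has $\sigma(\nu)=\sigma$ and $A(\mu,\nu)=G$.

The first is immediate. For the second, take $m'\sim_Gm_\mu$ with $\sigma(m')=\sigma$, and let $m_\nu$ be its representative. Then $N_H(m_\nu)=N_H(m_\mu)$ for $H\subseteq G$, so the members of $G$ can keep their keys. For each $H\not\subseteq G$, adjust the share of one agent in $H\setminus G$. Finally, flip the spare bit and the bits of all outsiders.

**Step 3: automata.** For $m\in M_0$, define $\mathcal A_m$ over $\Sigma$. A local state of $\alpha$ is a pair $(L,\kappa)$ of an action at $m$ and a flag set. The letter $P$ does nothing if $P$ is active. Otherwise it raises $P$, and if the members' actions lie in a non-optimal $P$-option, it exchanges them for fixed actions at $m$ whose intersection lies in a replacement. The equations of Lemma A.1 hold, because $s<o$.

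Call a global state *sound* if the intersection of its actions lies in $O_P$ for every active $P$. By (Rep), every letter preserves soundness.

For each $G$ and each $\sigma\in N_G(m)$, fix a moment $\rho(m,G,\sigma)\sim_Gm$ whose set of types is $\sigma$. The color of $(L,\kappa)$ lists

- $\kappa$ and the $\alpha$-part of $L$;
- for each $G\ni\alpha$ and $\sigma\in N_G(m)$, a *$(G,\sigma)$-entry*, which is the $\alpha$-part of a chosen action at $\rho(m,G,\sigma)$ in the $\sim_\alpha$-class of $L$.

For each $\theta\in\sigma(m)$, take the actions performed at some index of type $\theta$ in $m$. Form one initial state by giving them empty flag sets. For each $P\in\theta$, form another by giving $\{P\}$ to the members of $G_P$ and $\emptyset$ to the others. These states are sound.

Apply Lemma A.1 to each initial state, and take the disjoint union of the results. Let $\mathit{Reach}_m$ be the set of reachable global states. It has bounded size and the following properties.

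- **(A1)** Each of its states has the colors of a sound state of $\mathcal A_m$, and the colors of all the chosen initial states occur.
- **(A2)** If $y\in\mathit{Reach}_m$, then $yP\in\mathit{Reach}_m$. The standpoint $P$ is active in $yP$, and so is every $Q\geq P$ that is active in $y$.

Here flag sets and parts are read from the colors.

**Step 4: the new model.** A *plan* of $\alpha$ is a pair $(\mu,b)$, where $\mu$ is its *home* and $b$ is a local state of $\alpha$ occurring in $\mathit{Reach}_{m_\mu}$. An action of $\alpha$ at $\nu$ consists of a plan $(\mu,b)$ with $\alpha\in A(\mu,\nu)$ and an $\alpha$-part $\xi$, subject to these rules:

1. If $\mu=\nu$, then $\xi$ is the part of $b$.
2. If $\mu\neq\nu$ and $|A(\mu,\nu)|\geq2$, then $\xi$ is the $(A(\mu,\nu),\sigma(\nu))$-entry of $b$.
3. If $\mu\neq\nu$ and $A(\mu,\nu)=\{\alpha\}$, then $\xi$ is any $\alpha$-part occurring in $\sigma(\nu)$ that has the same epistemic portion as the part of $b$.

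By (M1), some $\xi$ is always allowed; in case 3 the $(\{\alpha\},\sigma(\nu))$-entry qualifies. In all cases, $\xi$ occurs in $\sigma(\nu)$ and has the epistemic portion of $b$.

A profile of actions at $\nu$ *certifies* $P\in\Sigma$ if

- the plans of the members of $G_P$ have a common home $\mu$;
- their local states extend to a state in $\mathit{Reach}_{m_\mu}$ in which $P$ is active;
- $\mu=\nu$, in case $P$ is objective.

An index at $\nu$ is a profile of actions together with a type $\theta\in\sigma(\nu)$ that has the parts of these actions and contains all certified standpoints. Two indices are $\sim_\alpha$-related if $\alpha$ has the same plan in both. Atoms are evaluated by $\theta$, and the topologies are defined in Step 6.

For $P\in\Sigma$, a $P$-option is optimal iff its profiles certify $P$; this depends only on the option. For $P\notin\Sigma$, all options are optimal. The model has bounded size, and (OAC) and (Unif-H) hold by construction.

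**Step 5: (IA) and (Rep).** For (IA), fix a profile at $\nu$. The certified standpoints are active, so they form a laminar set. Let $Q$ be a maximal one, with home $\mu$. By (A1), some sound state $x$ of $\mathcal A_{m_\mu}$ has the members' colors, and all certified $P\leq Q$ are active in $x$.

I claim that some type in $\sigma(\nu)$ has the members' parts and contains all these $P$.

- In case 1, take the type of an index in the intersection of the actions of $x$.
- In case 2, all these $P$ are subjective. Take an index of $\rho(m_\mu,A(\mu,\nu),\sigma(\nu))$ where the members perform the actions chosen for their entries. It has the same $P$-options as $x$, so its type will do.
- In case 3, $Q=(\{\alpha\},\mathcal S)$. This belongs to the epistemic portion of $\alpha$'s part, so any type with that part will do.

Distinct maximal standpoints have disjoint coalitions, and the parts of all remaining agents occur in $\sigma(\nu)$. So (IA) at $m_\nu$ combines these types into one that gives an index for the profile.

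For (Rep), let $X$ be a non-optimal $P$-option, so that $P\in\Sigma$. Only standpoints $Q\in\Sigma$ need checking. Suppose first that $X$ meets $O_Q$ for some such $Q\geq P$. Then the members' plans have a common home, and their local states extend to a reachable state. If $P$ is objective, this home is the moment of $X$. Apply the letter $P$ to these local states, keeping the home. By (A2), the resulting option is a replacement.

If $X$ meets no such $O_Q$, then any optimal option available at the same moments is a replacement. One exists by (A2), using plans whose home is one of these moments.

**Step 6: truth.** The initial states in (A1) give two kinds of witnesses at each $\nu$.

- **(W1)** An action of $\alpha$ with part $\xi$ contains every type $\theta\in\sigma(\nu)$ whose $\alpha$-part is $\xi$. Let the other agents use plans with home $\nu$, empty flag sets, and the parts of $\theta$. Only individual standpoints of $\alpha$ can then be certified, and those that are lie in $\xi$ by Step 5.
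- **(W2)** Every $\theta\in\sigma(\nu)$ occurs at $\nu$, and for $P\in\Sigma$ it occurs there within $O_P$ iff $P\in\theta$. Use the initial states chosen for $\theta$.

By (M1), (M2), and (W2), the ex ante information set $\Pi$ of $\alpha$ at $\nu$ has the same types as the old one at $m_\nu$. These types agree on formulas $I_\alpha\psi$. Let $U\subseteq\Pi$ consist of the indices whose type contains $\psi$ whenever it contains $I_\alpha\psi$.

In $\mathcal M$, the finitely many open sets that witness these intentions have a non-empty open intersection, and all its types occur in $U$. So $U$ is non-empty. For each subformula $I_\alpha\psi$ absent from the types, $U$ contains a type without $\psi$. Give $\Pi$ the topology $\{\emptyset,U,\Pi\}$.

I now show by induction that a subformula of $\phi$ holds at an index iff it belongs to its type. The Boolean cases are trivial. The case of $I_\alpha$ follows from the choice of $U$, that of $\Box$ from (W2), and that of $[\alpha]$ from (W1). For $\odot_P$, facts (M1), (M2), and (W2) show that the optimal options available at $\nu$ carry the same types as those available at $m_\nu$.

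Finally, all indices with a given plan $(\mu,b)$ of $\alpha$ agree on whether $K_\alpha\psi$ is in their type. If it is, they all contain $\psi$. If it is not, take an old action $L$ at $m_\mu$ with the part of $b$. Its $\sim_\alpha$-class contains an index $w'$ that falsifies $\psi$, at some moment $m'$. By (M2), choose $\nu\neq\mu$ with $\sigma(\nu)=\sigma(m')$ and $A(\mu,\nu)=\{\alpha\}$. By rule 3, the plan has an action at $\nu$ with the $\alpha$-part of $w'$. By (W1), this action contains the type of $w'$, so $K_\alpha\psi$ fails.

Every old type occurs in the new model, so $\phi$ is satisfied there. ∎

### A.4 Non-Axiomatizability

#### From formulas to rings

Name five agents by the elements of $\mathbb Z_5$, and call their coalition $N$. Think of five *registers*, where register $i$ is shared by agents $i$ and $i+1$.

A *ring problem* consists of a finite set $\Omega$, a relation $F\subseteq\Omega^3$, and sets $J_0\subseteq J\subseteq\Omega^{\mathbb Z_5}$. A *solution* consists of finite sets $A_i$ with non-constant colorings $A_i\to\Omega^2$, maps $r_i$ from $A_i\times A_{i+1}$ to itself, and a set $O\subseteq\prod_iA_i$ closed under these maps, such that:

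- every value of $r_i$ has colors $(a,b),(b,c)$ for some $(a,b,c)\in F$;
- for every $x\in O$ there is $v\in J$, the *content* of $x$, such that each $x_i$ has color $(v_{i-1},v_i)$;
- some $x^0\in O$ has its content in $J_0$.

**Lemma A.2.** *From a ring problem one can compute a formula $\Phi$, in the fragment of Theorem 4.5, that is satisfiable iff the problem has a solution.*

*Proof.* Take atoms $p_{i,\gamma}$ for $\gamma\in\Omega^2$. Put $\chi_{i,\gamma}=p_{i,\gamma}\wedge\bigwedge_{\gamma'\neq\gamma}\neg p_{i,\gamma'}$ and $\chi_v=\bigwedge_i\chi_{i,(v_{i-1},v_i)}$. Let $\Phi$ be the conjunction of
$$\Box\bigwedge_i\bigvee_\gamma\mathrm{Resp}_i\,\chi_{i,\gamma},\qquad \bigwedge_i\odot_{\{i,i+1\}}\bigvee_{(a,b,c)\in F}\big(\chi_{i,(a,b)}\wedge\chi_{i+1,(b,c)}\big),$$
$$\odot_N\bigvee_{v\in J}\chi_v,\qquad\neg\odot_N\neg\bigvee_{v\in J_0}\chi_v .$$

Suppose that $\Phi$ holds at a moment. Let $A_i$ be the actions of $i$ there, colored according to the first conjunct. Let $r_i$ fix the objectively optimal options of $\{i,i+1\}$ and send the others to replacements. Let $O$ consist of the objectively optimal options of $N$. By (Rep), this is a solution.

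Conversely, given a solution, take the single moment $\prod_iA_i$, with one action for any further agent and with ${\sim_\alpha}=R_\alpha$. Let the objectively optimal options be the image of $r_i$ for $\{i,i+1\}$, and $O$ for $N$. For all other standpoints, let every option be optimal. Then (Rep) holds, and the valuation given by the colors satisfies $\Phi$. Apply Theorem 3.6(b). ∎

For $x\in O$, write $x\cdot i$ for the result of applying $r_i$, and say that register $i$ *fires*. This changes only the content of register $i$, because every other register is also held by an agent outside $\{i,i+1\}$. Afterwards, the contents of registers $i-1,i,i+1$ satisfy $F$. Firings of $i$ and $i\pm2$ commute.

#### Tilings

A *tile system* has a finite set $D$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$, sets of *diagonal* and *final* tiles, and a diagonal, non-final tile $d_0$. A *tiling of height $\ell$* assigns tiles to the cells $(h,k)$ with $0\leq k\leq h\leq\ell$, so that

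- $(0,0)$ has tile $d_0$, and every $(h,h)$ has a diagonal tile;
- the tiles at $(h,k)$ and $(h,k+1)$ satisfy $\mathit{Hor}$;
- the tiles at $(h,k)$ and $(h+1,k)$ satisfy $\mathit{Ver}$.

**Lemma A.3.** *From a deterministic Turing machine $\mathcal T$, run on blank tape, one can compute a tile system with these properties. If $\mathcal T$ accepts, some tiling of height $\ell\geq1$ has only final tiles in row $\ell$. If $\mathcal T$ rejects, no tiling has a final tile, and the heights of tilings are bounded.*

*Proof.* Assume that the tape is one-way infinite and that the machine takes a first step without moving. Assume also that it halts only on cell $0$, and that halting configurations repeat. At time $h\geq1$, all cells $k\geq h$ are then blank.

A tile $(a,b,c,z)$ lists three consecutive cell contents, with head and state, and a bit. Only $a$ may be the left marker $\#$, and the rejecting state may not occur. The tile is final if $z=1$. When $a=\#$, this is allowed only if $b$ carries the accepting state.

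$\mathit{Hor}$ requires $(a',b',z')=(b,c,z)$. $\mathit{Ver}$ requires that $b'$ be the update of $(a,b,c)$ and that $a'=\#$ iff $a=\#$. The tile $d_0$ is the initial window at cell $0$, with $z=0$. The diagonal tiles are $d_0$ and those with $b,c$ blank.

By induction, row $h$ of any tiling lists the windows of the configuration at time $h$, with a constant bit. Conversely, an accepting run gives a tiling, with $z=1$ just in the last row. Both properties follow. ∎

#### The ring problem of a tile system

A *position* is a triple $p=(h,k,f)\in\mathbb Z^2\times\{0,1\}$, with *height* $h$, *column* $k$, and *mark* $f$. Put
$$\mathrm{next}(p^-,p^+)=\begin{cases}(h^-+1,\ k^-+1,\ 1)&\text{if }h^->h^+\text{ and }f^-=1,\\(\hat h+1,\ \hat k,\ 0)&\text{otherwise,}\end{cases}$$
where $(\hat h,\hat k)$ is the lexicographic maximum of $(h^-,k^-)$ and $(h^+,k^+)$.

A *record* consists of a tile and three positions $p,p^-,p^+$ with $p=\mathrm{next}(p^-,p^+)$. Each of the three carries a *stamp* in $\{0,1,2\}$. For a record in register $i$, the position $p$ is its own, and $p^\pm$ are its *copies* for the registers $i\pm1$.

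The *offset* of the record toward $i\pm1$ is $k-k^\pm$, provided that $h=h^\pm+1$ and $k-k^\pm\in\{0,1\}$. Otherwise it is undefined. The *sketch* of a record retains only the tile, the three stamps, the mark of $p$, and the two offsets. Let $\Omega$ consist of the finitely many formally possible sketches and a symbol $\dagger$.

Five records, one for each register, are *coherent* if the following hold.

- **(C1)** For each $i$, consider the own position of $i$ and the two copies for $i$ held by its neighbors. Any two of these with equal stamps are equal.
- **(C2)** The tiles respect the own positions. That is, records at the same cell $(h,k)$ have the same tile, records at adjacent cells satisfy $\mathit{Hor}$ or $\mathit{Ver}$ as appropriate, and records with mark $1$ have diagonal tiles.

Let $J$ consist of all tuples that contain $\dagger$ and all tuples of sketches of coherent records. In the second case, I call such records a *lift* of the tuple. The existence of a lift is a statement of Presburger arithmetic, so $J$ is computable.

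Let $(a,b,c)\in F$ iff the following holds: if $a$ and $c$ are sketches with non-final tiles, then $b$ is a sketch whose left and right copies carry the own stamps of $a$ and $c$, respectively.

The *initial records* have own stamp $0$ and own positions
$$p_0=(0,0,1),\qquad p_{-1}=(1,0,0),\qquad p_1=(1,1,1),\qquad p_{2}=p_{-2}=(-2,0,0).$$
Registers $\pm1$ hold exact copies of their neighbors' own positions and stamps. Registers $0,\pm2$ have tile $d_0$ and hold any fixed copies that yield their positions under $\mathrm{next}$, with stamp $1$ on the left and $2$ on the right. Let $J_0$ consist of the tuples in $J$ that are sketches of these records, with any tiles in registers $\pm1$.

**Lemma A.4.** *If $\mathcal T$ accepts, then the ring problem has a solution.*

*Proof.* Take a tiling of height $\ell\geq1$ whose last row is final. Start from the initial records, with the tiles of registers $\pm1$ taken from this tiling.

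When register $i$ fires, it receives $\dagger$ if a neighbor holds $\dagger$ or has height $\ell$. Otherwise it copies its neighbors' own positions and stamps, computes its position by $\mathrm{next}$, and takes the tile of that cell. Its own stamp is the least one that differs from both stamps that its neighbors hold for it.

The choice of stamp preserves (C1) among the registers that hold records. Every own position either lies in the tiled triangle, with mark $1$ only on the diagonal, or is the initial position of register $\pm2$. This too is preserved, since every register has a neighbor other than $\pm2$. The cell $(-2,0)$ is not adjacent to the triangle, so (C2) follows. Hence only finitely many tuples are reachable, their sketches lie in $J$, and every firing satisfies $F$.

Let $A_i$ consist of $(\dagger,\dagger)$ and the pairs held by registers $i-1,i$ in reachable tuples, colored by their sketches. Let $O$ be given by the reachable tuples. Define $r_i$ by firing on the pairs of actions that occur together in $O$, and send all other pairs to any one result of such a firing. This is a solution. ∎

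**Lemma A.5.** *If $\mathcal T$ rejects, then the ring problem has no solution.*

*Proof.* Suppose that there is one. I construct tilings of every height, contradicting Lemma A.3.

Call $x\in O$ *clean* if no register holds $\dagger$ or a final tile. Call a register *fresh* if its two copies carry the current own stamps of its neighbors. Firing one register, or two commuting registers, from a clean profile makes them fresh and produces no $\dagger$. The resulting content therefore has a lift.

**Corners.** A *corner* is a triple $(x,j,\varepsilon)$, with $x\in O$ free of $\dagger$ and $\varepsilon=\pm1$, in which both registers $j\pm1$ are fresh and have a defined offset toward $j$. Its *first end* is $j-\varepsilon$ and its *second end* is $j+\varepsilon$. Its *step* is the offset of the second end minus that of the first. By (C1), in any lift the two ends have the same height, and their columns differ by the step.

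For clean $u$, write $\langle u;j,\varepsilon\rangle$ for the triple $(u\cdot(j-1)\cdot(j+1),\,j,\,\varepsilon)$. Two consecutive triples are *linked at $i$* if they have one of these forms:

- *straight:* $\langle u;i-\varepsilon,\varepsilon\rangle$ and $\langle u;i+\varepsilon,\varepsilon\rangle$;
- *turn:* $\langle u;i-\varepsilon,\varepsilon\rangle$ and $\langle u';i-\varepsilon,-\varepsilon\rangle$, where one of $u,u'$ results from the other by firing $i+2\varepsilon$.

In both cases, $i$ is the second end of the first triple and the first end of the second. By commutation it has the same content in both, so I regard it as a single end.

**Rows.** A *row of width $h$* is a sequence of corners such that

- consecutive corners are linked;
- the steps are $0$ or $1$, and their sum is $h$;
- the last corner has $\varepsilon=1$, and the last end is the only end with mark $1$.

Number each end by the sum of the steps before it. By (C2), ends with equal numbers have equal tiles, tiles with consecutive numbers satisfy $\mathit{Hor}$, and tile number $h$ is diagonal.

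I show by induction that, for each $h\geq1$, some row of width $h$ has clean profiles and spells the last row of a tiling of height $h$. For $h=1$, take the single corner $(x^0,0,1)$. By (C2), its ends and $d_0$ form a tiling. No tiling has a final tile, so $x^0$ is clean.

**The next row.** Replace each corner $(x,j,\varepsilon)$ by
$$\langle x;j-\varepsilon,\varepsilon\rangle,\quad\langle x;j+\varepsilon,\varepsilon\rangle .$$
These two have a straight link at $j$. At each old link at $i$, with the notation of its definition, insert

- $\langle u\cdot i;\,i,-\varepsilon\rangle$ if the link is straight;
- $\langle u\cdot i;\,i,-\varepsilon\rangle,\ \langle u'\cdot i;\,i,\varepsilon\rangle$ if it is a turn.

The inserted triples and their two neighbors all have middle register $i$, with signs alternating from $\varepsilon$. By commutation, their base profiles are, in order,
$$\begin{aligned}&u\cdot i\cdot(i-2\varepsilon),\quad u\cdot i,\quad u\cdot i\cdot(i+2\varepsilon)&&\text{(straight)},\\&u\cdot i\cdot(i-2\varepsilon),\quad u\cdot i,\quad u'\cdot i,\quad u'\cdot i\cdot(i-2\varepsilon)&&\text{(turn)}.\end{aligned}$$
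These profiles are clean, since each of their registers has a content found in a clean profile of the old row. Two triples $\langle y;i,\delta\rangle,\langle y';i,-\delta\rangle$ form a turn at $i+\delta$ whenever $y,y'$ differ by a firing of $i+3\delta=i-2\delta$. So all consecutive new triples are linked.

To see that the new triples are corners, I compute the offsets of their ends. There are three kinds of end.

*(i) Register $j$, fired from an old corner $(x,j,\varepsilon)$ with step $e$.* In $x\cdot j$, the old ends still hold equal stamps for $j$. In a lift they therefore have equal heights, and their columns differ by $e$. Since $j$ is fresh, it has mark $0$, offset $e$ toward the first old end, and offset $0$ toward the second.

*(ii) Register $j+2\eta$, for $\eta=\pm1$, fired from the same $x$.* Its neighbors are $j+\eta$ and $j-2\eta$. In $x\cdot(j+2\eta)$, the old ends still hold equal stamps for $j$, and $j-\eta$ is still fresh. So the own heights in a lift satisfy
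$$h_{j-2\eta}<h_{j-\eta}=h_{j+\eta}.$$
The new position is thus computed from that of $j+\eta$. Its mark and its offset toward $j+\eta$ are both $1$ if $\eta=1$ and register $j+1$ has mark $1$. This happens exactly at the last end of the old row. In all other cases both are $0$.

*(iii) Register $i-\varepsilon$, shared by the two triples inserted at a turn.* Let $u^*$ be the one of $u,u'$ that is obtained by firing $i+2\varepsilon$. Consider a lift of the content of
$$u^*\cdot i\cdot(i+\varepsilon)\cdot(i-\varepsilon).$$
Here register $i+\varepsilon$ is fresh, and by the links it is an end of kind (ii). Its offset toward $i$ is thus defined, which gives $h_{i+2\varepsilon}\leq h_i$. Register $i+2\varepsilon$ was fired from a clean profile, and its neighbor $i-2\varepsilon$ has not fired since. Hence
$$h_{i-2\varepsilon}<h_{i+2\varepsilon}\leq h_i .$$
Register $i-\varepsilon$ is fresh, its neighbors are $i-2\varepsilon$ and $i$, and $i$ has mark $0$. So $i-\varepsilon$ has mark $0$ and offset $0$ toward $i$.

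All the new triples are therefore corners. An old corner with step $e$ gives two corners with steps $e$ and $0$, except that the last old corner gives steps $e$ and $1$. The inserted corners have step $0$. The last new corner has sign $1$, and only its second end has mark $1$. So the new sequence is a row of width $h+1$.

The first new end has offset $0$ toward the first old end, and both have number $0$. Each end of kind (i) has offset $0$ toward the second end of its old corner, and has the same number as that end. By (C2), the old and new tiles with number $k$ satisfy $\mathit{Ver}$, for every $k\leq h$. Thus the tiling extends to height $h+1$. It has no final tile, so the new profiles are clean. This completes the induction. ∎

*Proof of Theorem 4.5.* Let $\Phi_{\mathcal T}$ be the formula that Lemma A.2 assigns to the ring problem of $\mathcal T$, and let $E$ be the set of machines for which $\Phi_{\mathcal T}$ is satisfiable. Solutions are finite and can be checked, so $E$ is recursively enumerable.

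If the validities of the fragment were recursively enumerable, then searching them for $\neg\Phi_{\mathcal T}$ would enumerate the complement of $E$. So $E$ would be decidable. By Lemmas A.4 and A.5, however, $E$ contains every accepting machine and no rejecting one, and these two sets of machines are recursively inseparable. ∎
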